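\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\bx}{{\bf x}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bi}{{\bf i}}
\newcommand{\bw}{{\bf w}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cR}{{\cal R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{\bf Statistical learning by convex regularization\\ versus deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Gaussian regression with the risk measured at the design points, and least squares
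estimators penalized by a sum of $M$ arbitrary convex terms, each depending on a bounded number of
linear forms in the parameters. These include Lasso over any dictionary, Slope, group Lasso, total
variation and kernel estimators. We prove that the bounded functions which such an estimator learns
well are compressible in a single dictionary of size polynomial in $M$ and the sample size $n$.
It follows that deep neural networks outperform all these estimators with $M=\exp(n^{o(1)})$ by a
power of $n$ on generalized additive functions of sufficiently many variables. For a link of
smoothness $s\ge1$ and $d\ge1+\beta(2s-1)$ components of smoothness $\beta\ge1$, the best rate for
polynomial $M$ is, up to log-factors, $n^{-2s/(2s+1+(d-1)/\beta)}$, whereas the rate of deep networks
does not depend on $d$.
\end{abstract}

\section{Introduction}
Deep neural networks (DNNs) are known to be nearly-minimax over many classes of functions.
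Optimality alone, however, does not explain their success, since much simpler estimators are often
optimal as well. To understand what is gained by training a nonconvex model, one needs functions
that DNNs learn well and that the standard convex methods of statistics cannot. This paper
identifies such functions.

Consider the nonparametric regression model
\begin{equation}\label{eq:model}
Y_i=g^*(\bX_i)+\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $\bX_i\in\mR^d$ are i.i.d. and $\epsilon_i$ are i.i.d. $N(0,1)$, independent of the design.
We evaluate an estimator $\widehat g$ by its prediction risk $\mE\|\widehat g-g^*\|_n^2$, where
$\|g\|_n^2=\frac1n\sum_{i=1}^n g^2(\bX_i)$.

Our starting point is Abramovich (2023), who studied $l_1$-regularized DNNs and compared the rates
of sparse networks over H\"older, Sobolev, analytic, Besov, piecewise smooth and composition classes
with those of other estimators. He pointed out that on the classical spaces the same rates are
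reached by linear smoothers or by wavelet thresholding, and asked which functions are
specifically suited for DNNs.

The available answers mostly compare DNNs with {\em linear} estimators (Suzuki, 2019; Hayakawa and
Suzuki, 2020; Imaizumi and Fukumizu, 2022). They rest on a structural fact: a linear estimator has
the same maximal risk over a class and over its convex hull. But already soft thresholding, the
simplest Lasso, beats linear estimators. For composition classes there are lower bounds for wavelet
series (Schmidt-Hieber, 2020) and Gaussian process regression (Giordano {\em et al.}, 2022).
Elbr\"achter and Petersen (2026) constructed classes that networks approximate faster than any
dictionary satisfying a lower Riesz bound. None of these results excludes Lasso over a well-chosen
redundant dictionary, or a more elaborate convex penalty.

Lower bounds for whole families of penalties have been obtained in linear regression.
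Zhang {\em et al.} (2017) and Kelner {\em et al.} (2021) constructed bad designs for
coordinate-separable penalties and for preconditioned Lasso, respectively. Celentano and Montanari
(2022) and Tan {\em et al.} (2026) studied the gap between convex penalties and Bayes procedures when
the dimension is proportional to $n$. Chandrasekaran and Jordan (2013) described trade-offs between
the size of particular convex relaxations and their risk.

We treat all penalties that can be written, with any number of auxiliary variables, as a sum of $M$
convex terms in at most $r$ linear forms each. Our main result is a structural theorem that plays
the same role for these estimators as the convex hull argument does for linear ones. If the risk at a
function with $\|g^*\|_n\le1$ is at most $N/n$, then $g^*$ is close to a combination of atoms from a
fixed dictionary of size polynomial in $M$ and $n$, with $l_1$-norm of order $r\sqrt{N\ln M}$.
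For bounded $r$ we derive three consequences.
\begin{itemize}
\item On generalized additive functions, with a design density bounded away from zero and infinity,
every penalty with $M=\exp(n^{o(1)})$ suffers from the curse of dimensionality. We find the exact
exponent of the best rate when $d$ is large relative to the smoothness. For Lipschitz links and
components the rate is $n^{-2/(2+d)}$ for all $d\ge2$, against $n^{-2/3}$ for DNNs.
\item Escaping the curse requires $M$ to be exponential in a power of $n$. For sufficiently smooth
functions and a range of target rates we determine this power up to $O(1/d)$.
\item For Gaussian inputs whose dimension is a power of $n$, no penalty with $M=\exp(n^{o(1)})$
learns a single ReLU neuron at any polynomial rate.
\end{itemize}
The penalties may be tailored to the function class and to the design, and may be tuned by an oracle
over $M$ candidates. No complexity-theoretic assumption is used. The results do not cover large
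semidefinite penalties such as the nuclear norm.

Section \ref{sec:convex} defines the estimators. Section \ref{sec:regression} contains the general
bounds and their applications, and Section \ref{sec:remarks} discusses their scope and some open
problems. The proofs are collected in the Appendix.

\section{Convex regularized learning}\label{sec:convex}
We identify a function with the vector of its values at the design points. The Euclidean norm and
inner product are $\|\cdot\|$ and $\la\cdot,\cdot\ra$, so that $\|g\|^2=n\|g\|_n^2$. A
{\em dictionary} is a finite set of vectors, called atoms. Positive constants $c$ and $C$ may change
from line to line.

\begin{definition}\label{def:penalty}
A convex penalty $\Phi$ of {\em size} $M$ and {\em order} $r$ consists of linear maps
$A_0:\mR^N\to\mR^n$ and $A_1,\ldots,A_M:\mR^N\to\mR^r$, with $N$ arbitrary, and lower semicontinuous
convex functions $\varphi_j:\mR^r\to[0,\infty]$ such that
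$H(\theta)=\sum_{j=1}^M\varphi_j(A_j\theta)$ is not identically $+\infty$. The corresponding
estimator is
\begin{equation}\label{eq:estimator}
\widehat g_\Phi(Y)=A_0\widehat\theta,\qquad
\widehat\theta\in\arg\min_{\theta\in\mR^N}\ \frac12\|Y-A_0\theta\|^2+\sum_{j=1}^M\varphi_j(A_j\theta).
\end{equation}
\end{definition}
If the minimum is not attained, $\widehat g_\Phi$ is the limit of $A_0\theta$ along any minimizing
sequence. In both cases $\widehat g_\Phi$ is the proximal map of the closure of the convex function
$g\mapsto\inf\{H(\theta):A_0\theta=g\}$. Hence it is uniquely defined and $1$-Lipschitz in $Y$.
Adding zero terms if necessary, we always assume that $M\ge\max(n,r)$ and $n\ge3$.

The vector $\theta$ may contain auxiliary variables and the $\varphi_j$ may encode constraints.
The following estimators are of order at most three.
\begin{itemize}
\item Weighted Lasso, ridge, elastic net and $l_q^q$-penalties with $q\ge1$ over any dictionary,
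however coherent. The size is the number of atoms. Slope has size quadratic in this number.
\item Total variation, trend filtering, isotonic and convex regression, and any nonnegative penalty
given by a linear program with $O(M)$ constraints.
\item Group Lasso, sparse group Lasso and multiple kernel learning. Indeed, a Euclidean norm is
described by a chain of constraints $t_j\ge(t_{j-1}^2+\theta_j^2)^{1/2}$.
\item Sufficiently wide ReLU networks with one hidden layer, trained to global optimality with weight
decay. They are equivalent to a constrained group Lasso of size $n^{O(d)}$ (Pilanci and Ergen, 2020).
\end{itemize}
Moreover, every linear estimator is dominated by a symmetric one with eigenvalues in $[0,1]$
(Cohen, 1966), which is a weighted ridge estimator of size $n$. Our lower bounds therefore apply to
all linear estimators too.

For a class of functions $\cG$, define the {\em convex minimax risk}
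\begin{equation}\label{eq:convexrisk}
\cR_n(\cG;M,r)=\inf_{\Phi_1,\ldots,\Phi_M}\ \sup_{g^*\in\cG}\
\mE\min_{1\le m\le M}\|\widehat g_{\Phi_m}-g^*\|_n^2 .
\end{equation}
The infimum is over all collections of $M$ penalties of size $M$ and order $r$, which may depend
measurably on the design. The minimum is inside the expectation, so a lower bound for $\cR_n$ holds
for any rule of choosing among the penalties, including cross-validation.

Continuous tuning parameters can be discretized. Let $\lambda\Phi$ denote the penalty with terms
$\lambda\varphi_j$. The resolvent identity gives
$\|\widehat g_{\lambda'\Phi}-\widehat g_{\lambda\Phi}\|\le|1-\lambda'/\lambda|\,\|Y-\widehat g_{\lambda\Phi}\|$.
Thus the oracle choice of $\lambda\in[e^{-n},e^n]$ is matched by a geometric grid of $O(n^2)$ points,
up to a constant factor and an additive $O(n^{-2})$ in the risk.

\section{Nonparametric regression}\label{sec:regression}

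\subsection{General bounds}
In this subsection the design is fixed and arbitrary. Let
$$
\cM_\Phi(\delta,\rho)=\left\{g\in\mR^n:\ \|g\|\le\rho,\ \
\mE\|\widehat g_\Phi(g+\epsilon)-g\|^2\le\delta^2\right\}
$$
be the set of functions of norm at most $\rho$ that $\Phi$ estimates with accuracy $\delta$.
The next theorem shows that this set is always compressible in a dictionary.

\begin{theorem}\label{th:general}
There is an absolute constant $C$ with the following property. Let $\Phi$ be a convex penalty of size
$M$ and order $r$, let $\delta\ge1$ and $1\le\rho\le M$, and let $P$ be the orthogonal projection onto
a subspace $V\subseteq\mR^n$ of dimension $p\ge1$. Then there is a dictionary of at most $M^C$ unit
vectors $\phi_j$ such that for every $g\in\cM_\Phi(\delta,\rho)$ there are coefficients $c_j$ with
\begin{equation}\label{eq:general}
\Big\|Pg-\sum_jc_j\phi_j\Big\|\le C\delta,\qquad
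\sum_j|c_j|\le C\,r\sqrt{\ln M}\ \delta\,\max\big(\rho,\ \rho^{1/2}p^{1/4}\big).
\end{equation}
\end{theorem}

To interpret (\ref{eq:general}), take $V=\mR^n$, $\rho=\sqrt n$ and $\delta^2=N$, so that the
prediction risk is at most $N/n$. Up to the factor $r\sqrt{\ln M}$, the bound on the coefficients
is $\rho\sqrt N$. This is the $l_1$-norm of a signal of norm $\rho$ spread evenly over $N$
orthonormal atoms, for which $N/n$ is the usual risk. The dictionary need not appear in the
definition of the penalty. Each atom is essentially the correlation between the noise and a function
of one term of the penalty at the solution.

The proof adapts ideas from lower bounds for linear programming relaxations: the factorization of
slack functions (Yannakakis, 1991), and truncation followed by a bound on low-degree Fourier weight
(Chan {\em et al.}, 2016; see also Fawzi, 2021). In our setting the slack is the Bregman divergence
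between two fits. Its mean is controlled by the risk, while its linear part in the noise recovers the
regression function.

A first consequence is that, up to a square root in the risk, Lasso can do whatever any of these
penalties can.

\begin{corollary}\label{cor:lasso}
For every convex penalty $\Phi$ of size $M$ and order $r$ there is a Lasso estimator $\widehat g_L$
over at most $M^C$ atoms such that, for all $g^*$ with $\|g^*\|_n\le1$,
$$
\mE\|\widehat g_L-g^*\|_n^2\le C\,r\ln M\,\Big(\mE\|\widehat g_\Phi-g^*\|_n^2+\frac1n\Big)^{1/2}.
$$
\end{corollary}

The second consequence is a general lower bound. It applies when a random function from the class is
correlated with a test vector that is almost orthogonal to any fixed direction.

\begin{corollary}\label{cor:lower}
Let $V\subseteq\mR^n$ have dimension $p$, and let $(g_\omega,v_\omega)\in\mR^n\times V$ be a random
pair with finitely many values, independent of the noise. Put $t=2\lceil\ln M\rceil$. Assume that for
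some $b\ge1$, $\kappa>0$ and $0<\rho\le\sqrt p$,
\begin{enumerate}
\item[(a)] $\big(\mE_\omega|\la\phi,v_\omega\ra|^t\big)^{1/t}\le\kappa/\sqrt p$ for every unit vector $\phi$;
\item[(b)] with probability at least $1/2$, $\|g_\omega\|\le\rho$, $\|v_\omega\|\le b$ and
$\la g_\omega,v_\omega\ra\ge\rho/b$.
\end{enumerate}
Define
$$
\cE=\min\Big(\rho^2,\ \frac{\rho\sqrt p}{r^2\kappa^2\ln M}\Big).
$$
There are $c,C>0$ depending only on $b$ such that, if $\cE\ge C\ln M$, then for any $M$ penalties of
size $M$ and order $r$,
$$
\mE_\omega\mE\min_{1\le m\le M}\|\widehat g_{\Phi_m}(g_\omega+\epsilon)-g_\omega\|^2\ge c\,\cE .
$$
\end{corollary}

\subsection{Convex minimax rates}
We now apply these bounds to composition structured functions. All statements below hold for
sufficiently large $n$. In Sections \ref{sec:gam} and \ref{sec:size} the dimension $d\ge2$ is fixed,
constants may depend on $d$, on the smoothness and on the design density, and we assume the
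following.

\begin{assumption}\label{as:design}
The distribution of $\bX_i$ has a density on $[0,1]^d$ that is bounded away from zero and infinity.
\end{assumption}

\subsubsection{Generalized additive functions}\label{sec:gam}
For $s\ge1$, let $H^s$ be the set of univariate functions whose derivatives of orders
$0,\ldots,\lceil s\rceil-1$ are bounded by one, the last of them being H\"older continuous with
exponent $s-\lceil s\rceil+1$ and constant one. For $s,\beta\ge1$, consider the generalized additive
functions with an unknown link,
$$
\cG(s,\beta)=\Big\{F\big(h_1(x_1)+\cdots+h_d(x_d)\big):\ F\in H^s(\mR),\ h_j\in H^\beta([0,1])\Big\}.
$$
Let $\alpha=\min(s,\beta)$. Least squares over sparse ReLU networks of depth of order $\ln n$ has
risk
\begin{equation}\label{eq:dnn}
O\big(n^{-\frac{2\alpha}{2\alpha+1}}\ln^3n\big)
\end{equation}
over $\cG(s,\beta)$, which is nearly-minimax (Schmidt-Hieber, 2020; the proof there bounds the risk
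both in $\|\cdot\|_n$ and in $L_2(\mP_X)$). Dimension-free rates for this model were obtained earlier
by Horowitz and Mammen (2007), also by nonconvex optimization over compositions.

For convex regularization the relevant dimension is not one but
$$
d^*=1+\frac{d-1}{\beta}.
$$

\begin{theorem}\label{th:gam}
Let $s,\beta\ge1$ and let Assumption \ref{as:design} hold.
\begin{enumerate}
\item If $r^2(\ln M)^{d+2}\le c\,n^{d^*/(2s+d^*)}$, then
$$
\cR_n(\cG(s,\beta);M,r)\ge\frac{c}{r^2(\ln M)^{d+1}}\ n^{-\frac{2s}{2s+d^*}}.
$$
\item If $d^*\ge2s$, there is a Lasso estimator $\widehat g_L$ over at most $n^C$ atoms such that
$$
\sup_{g^*\in\cG(s,\beta)}\mE\|\widehat g_L-g^*\|_n^2\le C\,n^{-\frac{2s}{2s+d^*}}(\ln n)^{3/2}.
$$
\end{enumerate}
\end{theorem}

The exponent in the first part is smaller than that in (\ref{eq:dnn}) whenever $d+\beta>s+1$.
In particular, this holds for every $d\ge2$ if $\beta\ge s$. In these cases DNNs outperform, by a
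power of $n$, all convex penalties of size $\exp(n^{o(1)})$ and order $n^{o(1)}$. When $d^*\ge2s$,
that is, $d\ge1+\beta(2s-1)$, the two parts give the exact exponent of the best rate for such
penalties. The optimal dictionary consists of local chirps: sines and cosines of polynomials,
restricted to small cubes.

For $s=\beta=1$ we have $d^*=d$, and the rate $n^{-2/(2+d)}$ is the minimax rate over {\em all}
Lipschitz functions of $d$ variables. So, up to log-factors, penalties of polynomial size and
bounded order gain nothing from the composition structure. For the same class in the white noise
model, Giordano {\em et al.} (2022) obtained this rate as a lower bound for Gaussian wavelet priors,
and the weaker bound $n^{-(2+d)/(2+2d)}$ for the posterior means of general Gaussian processes.

\subsubsection{Penalties of exponential size}\label{sec:size}
Larger penalties can do better. The next theorem shows how fast the risk decreases with the size.

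\begin{theorem}\label{th:size}
Let $s,\beta\ge1$, $s\beta\ge2$ and $d>8s\beta+2$, and let Assumption \ref{as:design} hold. Fix
$r\ge1$ and $0<a\le1/(4s\beta+1)$, and let $M=\lceil\exp(n^a)\rceil$. Then, with constants that may
also depend on $r$ and $a$,
$$
c\,n^{-2s\beta(a+2/d)}\le\cR_n(\cG(s,\beta);M,r)\le C\,n^{-2s\beta a}.
$$
The upper bound is attained by a single Lasso estimator.
\end{theorem}

In this range the convex minimax risk is $(\ln M)^{-2s\beta}$ up to a factor $n^{O(1/d)}$. Thus, for
large $d$, a root mean squared error $\varepsilon$ requires about
$\exp(\varepsilon^{-1/(s\beta)})$ convex terms. A sparse DNN approximates every function in
$\cG(s,\beta)$ to this accuracy with $O(\varepsilon^{-1/\alpha}\ln(1/\varepsilon))$ nonzero weights
(Schmidt-Hieber, 2020).

\subsubsection{A single neuron}
When the dimension grows with $n$, the gap appears for the smallest possible network. Let
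$\cG_1=\{\bx\mapsto\la\bw,\bx\ra_+:\ \|\bw\|=1\}$.

\begin{theorem}\label{th:neuron}
Let $\bX_i\sim N(0,I_d)$, where $d\ge n^a$ for a fixed $a>0$. Fix an integer $q>2/a$ with
$q\equiv2\pmod4$. There is $c>0$, depending only on $q$, such that if $r^2(\ln M)^{q+2}\le cn$, then
$$
\cR_n(\cG_1;M,r)\ge\frac{c}{r^2(\ln M)^{q+1}}.
$$
\end{theorem}

In contrast, least squares over $\cG_1$ has risk $O(d\ln n/n)$, because the fitted vectors lie in a
union of at most $(n+1)^d$ subspaces of dimension at most $d$. Random feature and kernel methods are
known to fail on a single neuron (Yehudai and Shamir, 2019; Ghorbani {\em et al.}, 2021). By Theorem
\ref{th:neuron}, nonlinear selection of features through a convex penalty of polynomial size and
bounded order cannot give a polynomial rate either. The obstacle is not computational hardness, since
$\frac2n\sum_iY_i\bX_i$ estimates $\bw$ with mean squared error $O(d/n)$.

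Table \ref{tab:rates} collects the results for penalties of polynomial size.

\begin{table}[ht]
\begin{center}
\begin{tabular}{lll}
\hline
Class & Neural networks & Convex regularization\\
\hline\\[-8pt]
$\cG(1,1)$, $d\ge2$ & $n^{-\frac23}$ & $n^{-\frac{2}{2+d}}$\\[6pt]
$\cG(s,\beta)$, $d^*\ge2s$ & $n^{-\frac{2\alpha}{2\alpha+1}}$ & $n^{-\frac{2s}{2s+d^*}}$\\[6pt]
$\cG(s,\beta)$, $d^*<2s$ & $n^{-\frac{2\alpha}{2\alpha+1}}$ & at least $n^{-\frac{2s}{2s+d^*}}$\\[6pt]
single neuron, $d=\lceil n^a\rceil$, $0<a<1$ & $d/n$ & no polynomial rate\\[3pt]
\hline
\end{tabular}
\caption{Prediction risks up to log-factors. The last column refers to the best penalty of
polynomial size and bounded order.}
\label{tab:rates}
\end{center}
\end{table}

\section{Concluding remarks and open problems}\label{sec:remarks}

\subsection{Other types of penalties}
Some dependence on the order $r$ is unavoidable in Theorem \ref{th:general}. The nuclear norm
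estimates $m\times m$ matrices of rank one with squared error $O(m)$. On the other hand, Corollary
\ref{cor:lower}, applied to random sign matrices of rank one, gives the lower bound $m^2$ up to
log-factors for penalties of polynomial size and bounded order. Our results thus cover semidefinite
constraints with blocks of dimension $n^{o(1)}$, but not large ones. They also do not cover nonconvex
penalties over a dictionary, such as best subset selection, or multi-stage procedures that can
produce more than $M$ different penalties from the responses.

\subsection{Other risks and losses}
Our lower bounds concern the error at the design points. Definition \ref{def:penalty} does not
restrict how the fit is extended to other points, so we make no claim about estimators that
interpolate the noise and still predict well elsewhere. It would be interesting to find natural
conditions under which the bounds extend to the $L_2(\mP_X)$-risk, and to the misclassification excess
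risk of convex classifiers.

\subsection{Sharpness}
For $d^*<2s$ we have only the lower bound in Theorem \ref{th:gam}. In this range the $l_1$-norm of the
chirp expansion is dominated by coarse scales, and the argument for the upper bound is no longer
tight. Theorem \ref{th:size} leaves a gap of order $1/d$ in the exponent and does not reach the rate
(\ref{eq:dnn}). We leave both questions open.

\section*{Appendix}
We use two standard facts. The first is Bonami's inequality: if $f$ is a polynomial of degree at most
$q$ in independent uniform signs, then for $t\ge2$,
\begin{equation}\label{eq:bonami}
(\mE|f|^t)^{1/t}\le t^{q/2}(\mE f^2)^{1/2}
\end{equation}
(O'Donnell, 2014, Theorem 9.21).

The second is the slow rate bound for Lasso (B\"uhlmann and van de Geer, 2011, Chapter 6). Take at
most $M$ atoms $\phi_j$, where $M\ge n$, and the penalty $\lambda\sum_j|c_j|\,\|\phi_j\|$ with
$\lambda=\sqrt{6\ln M}$. Then for every $g_c=\sum_jc_j\phi_j$,
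\begin{equation}\label{eq:slow}
\mE\|\widehat g_L-g^*\|_n^2\le
C\Big(\|g_c-g^*\|_n^2+\sqrt{\frac{\ln M}{n}}\sum_j|c_j|\,\|\phi_j\|_n+\frac1n\Big).
\end{equation}
Indeed, let $Q=\|g_c-g^*\|^2+4\lambda\sum_j|c_j|\,\|\phi_j\|$ and compare the objective at its
minimizer and at $c$. This gives $\|\widehat g_L-g^*\|^2\le Q$ on the event that
$|\la\epsilon,\phi_j\ra|\le\lambda\|\phi_j\|$ for all $j$, and
$\|\widehat g_L-g^*\|^2\le C(Q+\|\epsilon\|^2)$ always. The event fails with probability at most
$2M^{-2}$, and (\ref{eq:slow}) follows by the Cauchy--Schwarz inequality.

\subsection*{Proof of Theorem \ref{th:general}}
Write $T=\widehat g_\Phi$. We may assume that $\cM_\Phi(\delta,\rho)$ is nonempty. Choose a $1$-net
$\cN$ in it with $|\cN|\le(3\rho)^n$. Since $\delta\ge1$, it suffices to prove (\ref{eq:general}) for
$g\in\cN$. Fix $g_0\in\cN$.

\medskip\noindent{\em Step 1. Smoothing.}
Factoring out the common kernel of $A_0,\ldots,A_M$, we may assume $N\le n+Mr$. Add
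$\mu\sum_{i=1}^N\theta_i^2$ to $H$, and replace each $\varphi_j$ by its Moreau envelope
$\inf_u\{\varphi_j(u)+\|\cdot-u\|^2/(2\nu)\}$. The envelopes are finite, convex, have Lipschitz
gradients, and increase to $\varphi_j$ as $\nu\downarrow0$. Hence, for fixed $\mu>0$, the minimizers
converge as $\nu\downarrow0$ to the minimizer with the penalty $H+\mu\|\theta\|^2$. As
$\mu\downarrow0$, the latter form a minimizing sequence for (\ref{eq:estimator}). So the fitted
values converge pointwise to $T$ in this iterated limit. All these maps are $1$-Lipschitz, and by
dominated convergence their risks converge at each of the finitely many points of $\cN$.

Thus, at the price of doubling $\delta$, we may assume that $H$ is strongly convex and is a sum of
$M'\le M+N\le3M^2$ terms of order $r$, each finite and convex with a Lipschitz gradient. The minimizer
$\theta(y)$ for the response vector $y$ is then Lipschitz in $y$. All functions below are therefore
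continuous and of polynomial growth.

\medskip\noindent{\em Step 2. A sum of nonnegative kernels of small rank.}
The optimality condition is $\nabla H(\theta(y))=A_0^T(y-T(y))$. Hence the Bregman divergence of $H$
between two solutions equals
\begin{equation}\label{eq:S}
S(y,y')=H(\theta(y'))-H(\theta(y))-\la y-T(y),\,T(y')-T(y)\ra .
\end{equation}
With $z_j=A_j\theta(y)$ and $z_j'=A_j\theta(y')$, we also have $S=\sum_{j=1}^{M'}S_j$, where
$$
S_j(y,y')=\varphi_j(z_j')-\varphi_j(z_j)-\la\nabla\varphi_j(z_j),\,z_j'-z_j\ra\ge0 .
$$
For every $y'$, the function $S_j(\cdot,y')$ lies in the span of the same $r+2$ functions of $y$:
the constant one, $\varphi_j(z_j)-\la\nabla\varphi_j(z_j),z_j\ra$, and the $r$ coordinates of
$\nabla\varphi_j(z_j)$. Finally, since $S(y',y)\ge0$,
\begin{equation}\label{eq:sym}
S(y,y')\le S(y,y')+S(y',y)=\big\la(y'-T(y'))-(y-T(y)),\ T(y')-T(y)\big\ra .
\end{equation}

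\medskip\noindent{\em Step 3. The mean of $S$ is small.}
Let $\eta^2=\min(1,\rho/\sqrt p)$. Let $Z,Z'\sim N(0,P)$ and $W\sim N(0,I-\eta^2P)$ be independent.
For $g\in\cN$ define
$$
y=g_0+W+\eta Z,\qquad e=T(y)-g_0,\qquad y_g=g+W+\eta Z',\qquad e_g=T(y_g)-g .
$$
Both $W+\eta Z$ and $W+\eta Z'$ are standard Gaussian, so $\mE\|e\|^2\le\delta^2$ and
$\mE\|e_g\|^2\le\delta^2$. By (\ref{eq:sym}),
$$
S(y,y_g)\le\big\la\eta(Z'-Z)-(e_g-e),\ g-g_0+e_g-e\big\ra .
$$
By independence, $\mE\la Z',e\ra=\mE\la Z,e_g\ra=0$. Since $\mE(Z\mid y)=\eta P(W+\eta Z)$, we have
$\mE\la Z,e\ra\le\eta\delta\sqrt p$, and the same bound holds for $\mE\la Z',e_g\ra$. Dropping the
term $-\|e_g-e\|^2$ and using $\|g-g_0\|\le2\rho$, we obtain
$$
\mE S(y,y_g)\le2\eta^2\delta\sqrt p+4\delta\rho\le6\delta\rho\qquad\text{for all }g\in\cN .
$$

Let $\mE_Z$ denote expectation over $Z$ only. Say that a value of $(W,Z')$ {\em serves} $g$ if
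\begin{equation}\label{eq:serve}
\max\big(\mE_Z\|e\|^2,\|e_g\|^2,\|e_{g_0}\|^2\big)\le10\delta^2,\qquad
\max\big(\mE_ZS(y,y_g),\mE_ZS(y,y_{g_0})\big)\le60\delta\rho .
\end{equation}
By Markov's inequality, a random value serves a given $g$ with probability at least $1/2$. By a union
bound over independent draws, there are $\lfloor\log_2|\cN|\rfloor+1$ values such that every
$g\in\cN$ is served by one of them. We construct a dictionary for each of these values and take the
union.

\medskip\noindent{\em Step 4. The dictionary.}
Fix $(W,Z')$ and regard $y$ as a function of $Z\in V$. By Step 2, all functions $Z\mapsto S_j(y,y')$
lie in a space of dimension at most $r+2$ that does not depend on $y'$. Equip this space with the norm
$\mE_Z|\cdot|$. By Auerbach's lemma it has a basis $a_{jk}$ with $\mE_Z|a_{jk}|=1$ whose coordinate
functionals have norm one. Since $S_j\ge0$, each coordinate of $S_j(y,y')$ is at most
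$\mE_ZS_j(y,y')$ in absolute value. Summing over $j$, for every fixed $y'$ we get
\begin{equation}\label{eq:auerbach}
S(y,y')=\sum_{j,k}\gamma_{jk}(y')\,a_{jk}(Z),\qquad
\sum_{j,k}|\gamma_{jk}(y')|\le(r+2)\,\mE_ZS(y,y').
\end{equation}

Let $J=M'(r+2)$ and $B=24J\rho^2$, and let $\Omega$ be the set of $z\in V$ such that
$|a_{jk}(z)|\le B$ and $|a_{jk}(-z)|\le B$ for all $j,k$. This set is symmetric, and
$\mP(Z\notin\Omega)\le2J/B=1/(12\rho^2)$. Define a linear map from functions of $Z$ to $V$ by
$$
\cL(a)=\mE_Z\big[a(Z)\,Z\,I\{Z\in\Omega\}\big].
$$
It has three properties.
\begin{enumerate}
\item[(i)] $\cL(1)=0$ by symmetry, and $\|\cL(a)\|\le(\mE_Za^2)^{1/2}$ by the Cauchy--Schwarz inequality.
\item[(ii)] $\|\cL(a_{jk})\|\le\tau+1$, where $\tau=\sqrt{2\ln B}\le C\sqrt{\ln M}$. This is a form of
the level-one inequality (Talagrand, 1996). Indeed, for a unit vector $v\in V$,
$$
\la\cL(a_{jk}),v\ra\le\tau\,\mE_Z|a_{jk}|+B\,\mE_Z\big(|\la Z,v\ra|-\tau\big)_+\le\tau+Be^{-\tau^2/2}.
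$$
\item[(iii)] If $\|u\|\le2\rho$, then $\|\cL(\la Z,u\ra)-Pu\|\le1$. Indeed, $\mE_Z[\la Z,u\ra Z]=Pu$,
and by H\"older's inequality the contribution of $\Omega^c$ has norm at most
$\sqrt{3\,\mP(Z\notin\Omega)}\,\|u\|$.
\end{enumerate}
Let $e^{(1)},\ldots,e^{(n)}$ be the coordinates of $e$. The dictionary consists of the vectors
$$
\cL(a_{jk}),\qquad\cL(e^{(i)}),\qquad Pg_0,
$$
normalized to unit length, with zero vectors omitted. It does not depend on $g$. The union of all the
dictionaries has at most $(n\log_2(3\rho)+1)(J+n+1)\le M^C$ atoms.

\medskip\noindent{\em Step 5. The representation.}
Suppose that $(W,Z')$ serves $g$, and let
$$
u=T(y_g)-T(y_{g_0})=g-g_0+e_g-e_{g_0}.
$$
This vector does not depend on $Z$, and $\|u\|\le\|g-g_0\|\le2\rho$ because $T$ is $1$-Lipschitz.
Since $y-T(y)=W+\eta Z-e$, formula (\ref{eq:S}) gives
$$
S(y,y_{g_0})-S(y,y_g)=\mathrm{const}+\eta\la Z,u\ra-\la e,u\ra,
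$$
where the constant does not depend on $Z$. Applying $\cL$ and using (i),
$$
\eta\,\cL(\la Z,u\ra)=\cL\big(S(y,y_{g_0})\big)-\cL\big(S(y,y_g)\big)+\sum_{i=1}^nu_i\,\cL(e^{(i)}).
$$
By (\ref{eq:serve}), (\ref{eq:auerbach}) and (ii), the first two terms on the right form a combination
of atoms with $l_1$-norm at most $120(r+2)(\tau+1)\delta\rho$. By (i), the last sum has $l_1$-norm
at most $\|u\|(\mE_Z\|e\|^2)^{1/2}\le2\sqrt{10}\,\delta\rho$. Hence, by (iii), $Pu$ is within distance
one of a combination of atoms with $l_1$-norm at most $Cr\sqrt{\ln M}\,\delta\rho/\eta$.

Finally, $Pg=Pg_0+Pu-P(e_g-e_{g_0})$, where $\|Pg_0\|\le\rho$ and
$\|e_g-e_{g_0}\|\le2\sqrt{10}\,\delta$. Since $\rho/\eta=\max(\rho,\rho^{1/2}p^{1/4})$, this proves
(\ref{eq:general}).\qed

\subsection*{Proofs of Corollaries \ref{cor:lasso} and \ref{cor:lower}}
For Corollary \ref{cor:lasso}, apply Theorem \ref{th:general} with $V=\mR^n$, $\rho=\sqrt n$ and every
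$\delta\in\{1,2,4,\ldots\}$ not exceeding $\sqrt n$. Let $\widehat g_L$ be the Lasso over the union
of the resulting dictionaries. Given $g^*$, let $\delta\ge1$ be the smallest power of two with
$\delta^2\ge\mE\|\widehat g_\Phi-g^*\|^2$. If $\delta\le\sqrt n$, then (\ref{eq:general}) and
(\ref{eq:slow}) bound the risk of $\widehat g_L$ by $Cr(\ln M)\,\delta/\sqrt n$. If $\delta>\sqrt n$,
the same bound follows from (\ref{eq:slow}) with $g_c=0$.

For Corollary \ref{cor:lower}, let $\delta^2=c_1\cE$, where $c_1=c_1(b)\le1$ is chosen below. We take
the constant in the condition $\cE\ge C\ln M$ so large that $\delta^2\ge32\ln M$. Then
$1\le\delta\le\rho\le\sqrt p\le M$. Apply Theorem \ref{th:general} to each $\Phi_m$ and take the union
of the dictionaries, which has at most $M^{C}$ atoms. By (a) and Markov's inequality,
$$
\mP_\omega\big(|\la\phi,v_\omega\ra|>x\kappa/\sqrt p\big)\le x^{-t}\le M^{-2\ln x},\qquad x\ge1 .
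$$
So, for a large absolute constant $x$, with probability at least $3/4$ all atoms satisfy
$|\la\phi,v_\omega\ra|\le x\kappa/\sqrt p$. With probability at least $1/4$, both this event and the
event in (b) occur. Fix such an $\omega$.

If $g_\omega\in\cM_{\Phi_m}(\delta,\rho)$ for some $m$, then (\ref{eq:general}) and $\rho\le\sqrt p$ give
$$
\frac\rho b\le\la Pg_\omega,v_\omega\ra\le
Cb\delta+Cr\kappa\sqrt{\ln M}\ \delta\,\rho^{1/2}p^{-1/4}\le C(b+1)\sqrt{c_1}\,\rho .
$$
This is impossible for small $c_1$. Hence the errors
$\xi_m=\|\widehat g_{\Phi_m}(g_\omega+\epsilon)-g_\omega\|$ satisfy $\mE\xi_m^2>\delta^2$ for all $m$.
Each $\xi_m$ is a $1$-Lipschitz function of $\epsilon$, so it has variance at most one and is
sub-Gaussian with parameter one. Therefore
$$
\mE\min_m\xi_m\ge\delta-1-\sqrt{2\ln M}\ge\delta/2 .
$$
Jensen's inequality and averaging over $\omega$ give the lower bound $\delta^2/16$.\qed

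\subsection*{Proofs of the lower bounds in Theorems \ref{th:gam} and \ref{th:size}}
Both proofs use the same family of functions, which embeds sign tensors of rank one in
$\cG(s,\beta)$. Fix a smooth function $\psi:\mR\to[0,1]$ that is supported in $(0,1)$ and equals one on
$[1/4,3/4]$. For an integer $m\ge1$, let
$$
k=\lceil C_1m^\beta\rceil,\qquad\gamma=\frac1{8dk},\qquad A=c_0k^{-s}.
$$
Given independent uniform signs $\omega=(\omega_{ji})$, put $h_1(x)=x$ and
$$
h_j(x)=\gamma\sum_{i=0}^{m-1}\frac{1-\omega_{ji}}2\,\psi(mx-i)\quad(2\le j\le d),\qquad
F(z)=A\cos\Big(\frac{\pi z}\gamma\Big)\sum_{i=0}^{k-1}\omega_{1i}\,\psi(kz-i).
$$
If $C_1\ge1$ is large and $c_0\le1$ is small, then $g_\omega=F(\sum_jh_j)$ belongs to
$\cG(s,\beta)$. Also $|g_\omega|\le A$, so $\|g_\omega\|\le\rho:=A\sqrt n$.

For $\bi=(i_1,\ldots,i_d)$, let $\chi_\bi=\prod_{j=1}^d\omega_{ji_j}$. Consider the box on which
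$kx_1-i_1\in[1/4,1/2]$ and $mx_j-i_j\in[1/4,3/4]$ for $j\ge2$. On this box
$\sum_jh_j(x_j)=x_1+\gamma L$, where $L$ is the number of $j\ge2$ with $\omega_{ji_j}=-1$.
Since $k\gamma L\le1/8$, we get $g_\omega(\bx)=A\chi_\bi\cos(\pi x_1/\gamma)$ there. Let $J_\bi$ be the
part of the box on which the cosine is at least $1/2$. The first side of the box contains exactly $d$
periods of the cosine. Thus the sets $J_\bi$ are disjoint, each has volume $c/(km^{d-1})$, and
\begin{equation}\label{eq:tensor}
\chi_\bi\,g_\omega(\bx)\ge A/2\qquad\text{for }\bx\in J_\bi .
\end{equation}
We apply Corollary \ref{cor:lower} conditionally on the design, on an event of probability at least
$1/2$. This suffices, because the supremum in (\ref{eq:convexrisk}) is at least the average over
$\omega$. As before, $t=2\lceil\ln M\rceil$.

\medskip\noindent{\em Theorem \ref{th:gam}, part 1.}
Take $m=\lceil n^{1/(\beta(2s+d^*))}\rceil$ and $p=km^{d-1}$. Then $\rho^2\le p$, and both are of
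order $n^{d^*/(2s+d^*)}$. Since $n/p$ grows as a power of $n$, Chernoff's bound shows that, with
probability tending to one, every $J_\bi$ contains at least $cn/p$ design points. Let
$u_\bi\in\mR^n$ be the indicator vector of these points, normalized to unit length. Let $V$ be the
span of the orthonormal vectors $u_\bi$, and put
$$
v_\omega=p^{-1/2}\sum_\bi\chi_\bi u_\bi .
$$
Then $\|v_\omega\|=1$, and (\ref{eq:tensor}) gives $\la g_\omega,v_\omega\ra\ge cA\sqrt n=c\rho$.
For a unit vector $\phi$, the polynomial $\la\phi,v_\omega\ra$ has degree $d$ and second moment at
most $1/p$. By (\ref{eq:bonami}), condition (a) holds with $\kappa=t^{d/2}$. Hence
$\cE\ge cp/(r^2(\ln M)^{d+1})$, and the assumption on $r$ and $M$ ensures $\cE\ge C\ln M$. Dividing
the bound of Corollary \ref{cor:lower} by $n$ completes the proof.

\medskip\noindent{\em Theorem \ref{th:size}, lower bound.}
Now take $m=\lceil C_2\,t\,n^{2/d}\rceil$. To the design point $\bX_l$ assign the index
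$\bi(l)=(\lfloor kX_{l1}\rfloor,\lfloor mX_{l2}\rfloor,\ldots,\lfloor mX_{ld}\rfloor)$. We claim that,
with probability at least $3/4$ over the design, the signs $\chi_{\bi(1)},\ldots,\chi_{\bi(n)}$ are
$t$-wise independent. The argument is the usual first moment bound for even covers in a random
hypergraph.

It suffices that no product of $u$ of these signs, $1\le u\le t$, is identically one. For a product to
be identically one, $u$ must be even, and in each of the $d$ coordinates the $u$ indices must split
into equal pairs. There are at most $u^{u/2}$ pairings, and $k\ge m$. If the design density is bounded
by $C_X$, the probability of this event for a given set of $u$ points is at most $C_X^u(u/m)^{ud/2}$.
Summing over all sets gives at most $\sum_{u\ge2}\big(C_Xn(t/m)^{d/2}\big)^u$, which is at most $1/4$
for large $C_2$. This proves the claim.

Let $I$ be the set of $l$ with $\bX_l\in\bigcup_\bi J_\bi$, and let $p=|I|$. With probability tending
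to one, $p\ge cn\ge\rho^2$. Let $V$ be the subspace of vectors supported on $I$, and let $v_\omega\in V$
have coordinates $p^{-1/2}\chi_{\bi(l)}$, $l\in I$. Then $\|v_\omega\|=1$, and by (\ref{eq:tensor}),
$\la g_\omega,v_\omega\ra\ge A\sqrt p/2\ge c\rho$. Since $t$ is even, the $t$-th moment of
$\la\phi,v_\omega\ra$ is the same as for fully independent signs. Thus (a) holds with $\kappa=\sqrt t$.

As $s\beta\ge2$, we have $A\le m^{-s\beta}\le t^{-2}$. Therefore, for fixed $r$,
$$
\cE\ge c\,nA\min(A,t^{-2})=c\,nA^2\ge c\,n^{1-2s\beta(a+2/d)}.
$$
The conditions on $a$ and $d$ give $a(2s\beta+1)+4s\beta/d<1$. So $\cE\ge C\ln M$ for large $n$, and
Corollary \ref{cor:lower} applies.\qed

\subsection*{Proofs of the upper bounds in Theorems \ref{th:gam} and \ref{th:size}}
We construct approximations with small $l_1$-norm and apply (\ref{eq:slow}). The use of absolutely
summable Fourier expansions follows Barron (1993). Localization on a scale tied to the frequency is
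in the spirit of Demanet and Ying (2007).

Let $g^*=F(h)$ with $h=\sum_jh_j\in[-d,d]$. Modifying $F$ outside $[-d,d]$, we may take it to be
$4d$-periodic with bounded H\"older norm. By Jackson's theorem there are trigonometric polynomials
$F_k$ of degree at most $k$ with $\|F-F_k\|_\infty\le Ck^{-s}$. Let $K$ be a power of two, and put
$G_1=F_1$ and $G_k=F_k-F_{k/2}$ for $k=2,4,\ldots,K$. By Bernstein's inequality,
\begin{equation}\label{eq:bernstein}
F_K=\sum_kG_k,\qquad\|G_k^{(l)}\|_\infty\le C_l\,k^{l-s}\quad(l\ge0).
\end{equation}
We expand a Lipschitz function $f$ on $[0,1]$ in the Fourier series
$\sum_{\nu\in\mathbb Z}f_\nu e^{i\pi\nu z}$ of its even extension. Then
$\sum|f_\nu|^2\le\|f\|_\infty^2$ and $\sum\nu^2|f_\nu|^2\le\mathrm{Lip}(f)^2$.

\medskip\noindent{\em Theorem \ref{th:gam}, part 2.}
Take $K$ of order $n^{1/(2s+d^*)}$. For each level $k$, split $[0,1]^d$ into $m^d$ equal cubes, where
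$m=\lceil k^{1/\beta}\rceil\le k$. Fix a cube $Q$ with lower corner $\bx^0$, and use the coordinates
$z=m(\bx-\bx^0)\in[0,1]^d$.

On $Q$ we have $|h-h(\bx^0)|\le d/m$. Let $\zeta$ be a fixed smooth compactly supported function equal
to one on $[-d,d]$, and put $U(v)=G_k(v)\,\zeta(m(v-h(\bx^0)))$. Then $G_k(h)=U(h)$ on $Q$, and
(\ref{eq:bernstein}) gives $\|U^{(l)}\|_{L_2(\mR)}\le C_lk^{l-s}m^{-1/2}$. By the Cauchy--Schwarz
inequality and Plancherel's identity, $U(v)=\int\widehat U(\xi)e^{i\xi v}d\xi$ with
\begin{equation}\label{eq:U}
\int|\widehat U(\xi)|\,(1+|\xi|/k)^{d+1}d\xi\le Ck^{-s}\sqrt{k/m}.
\end{equation}

Write $h_j=\pi_j+\Delta_j$, where $\pi_j$ is the Taylor polynomial of degree $\lceil\beta\rceil-1$ at
$x_j^0$. As a function of $z_j$, the polynomial $\pi_j$ has coefficients bounded by one, and
$\Delta_j$ has Lipschitz constant at most $Cm^{-\beta}\le C/k$. Hence, by the Cauchy--Schwarz
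inequality, the Fourier coefficients of $f=e^{i\xi\Delta_j}$ satisfy
$\sum_\nu|f_\nu|(1+|\nu|)^{1/4}\le C(1+|\xi|/k)$. Substitute these $d$ expansions into
$$
U(h)=\int\widehat U(\xi)\,e^{i\xi\sum_j\pi_j}\prod_je^{i\xi\Delta_j}\,d\xi .
$$
This represents $G_k(h)$ on $Q$ as $\int e^{i\Pi(z)}d\mu(\Pi)$, where $\mu$ is a complex measure on
real polynomials $\Pi$ of degree at most $\beta$. Let $|\Pi|$ denote the largest absolute value of a
coefficient of $\Pi$. By (\ref{eq:U}),
$$
\int d|\mu|\le Ck^{-s}\sqrt{k/m},\qquad\int|\Pi|^{1/4}d|\mu|\le Ck^{3/4-s}\le C .
$$
Discard the polynomials with $|\Pi|>n^4$, and round the coefficients of the others to multiples of
$1/n$. This changes the integral by at most $C/n$, uniformly on $Q$.

Taking real parts, we obtain a combination of the atoms $I_Q\cos\Pi$ and $I_Q\sin\Pi$, where $I_Q$ is
the indicator of $Q$. Over all levels, cubes and rounded polynomials there are at most $n^C$ atoms,
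and they do not depend on $g^*$. The total approximation error is at most $C(K^{-s}+n^{-1}\ln n)$.
Since $\sum_Q\|I_Q\|_n\le m^{d/2}$ and $d^*\ge2s$, the weighted $l_1$-norm in (\ref{eq:slow}) is at most
$$
C\sum_kk^{1/2-s}m^{(d-1)/2}\le C\sum_kk^{d^*/2-s}\le CK^{d^*/2-s}\ln n .
$$
By the choice of $K$, the quantities $K^{d^*/2-s}n^{-1/2}$ and $K^{-2s}$ are both of order
$n^{-2s/(2s+d^*)}$. The claim now follows from (\ref{eq:slow}).

\medskip\noindent{\em Theorem \ref{th:size}, upper bound.}
Let $K$ be a power of two with $K\le c_2n^{a\beta}<2K$, where $c_2$ is a small constant. By the
classical entropy bound for H\"older balls, $H^\beta([0,1])$ contains a $(1/K)$-net in the uniform
norm with at most $\exp(CK^{1/\beta})$ elements. Let $\widetilde h_j$ be an element of the net closest
to $h_j$, and put $\Delta_j=h_j-\widetilde h_j$, $\widetilde h=\sum_j\widetilde h_j$ and
$\Delta=\sum_j\Delta_j$.

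For $b=\lfloor s\rfloor+1$, (\ref{eq:bernstein}) gives $\|F_K^{(b)}\|_\infty\le CK^{b-s}$. Since
$|\Delta|\le d/K$, Taylor's formula yields
\begin{equation}\label{eq:taylor}
g^*=\sum_{l=0}^{\lfloor s\rfloor}\frac1{l!}\,F_K^{(l)}(\widetilde h)\,\Delta^l+O(K^{-s}).
\end{equation}
Each $f=\Delta_j$ is bounded by $1/K$ and is $2$-Lipschitz, so $\sum(K^2+\nu^2)|f_\nu|^2\le5$. Hence
$\sum|f_\nu|\le CK^{-1/2}$ and $\sum_{|\nu|>n^2}|f_\nu|\le C/n$. By (\ref{eq:bernstein}), the Fourier
coefficients of $F_K^{(l)}$ have $l_1$-norm at most $C\sum_kk^{l+1/2-s}$. This is bounded for $l=0$
and is at most $CK^{1/2}$ for $1\le l\le s$.

Truncate the series of each $\Delta_j$ at $|\nu|\le n^2$ and expand (\ref{eq:taylor}). Up to an error
$O(K^{-s}+n^{-1}\ln n)$, we obtain a combination, with bounded $l_1$-norm, of the real and imaginary
parts of the functions
$$
\exp\Big(i\pi\Big(\frac{\xi\,\widetilde h(\bx)}{2d}+\sum_{j=1}^d\nu_jx_j\Big)\Big),
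\qquad\xi,\nu_j\in\mathbb Z,\quad|\xi|\le K,\quad|\nu_j|\le sn^2 .
$$
As $\widetilde h$ ranges over all sums of net elements, there are at most
$n^C\exp(CK^{1/\beta})\le M$ such atoms, provided $c_2$ is small. By (\ref{eq:slow}), the risk is at
most $C(n^{-2s\beta a}+n^{(a-1)/2})$. The first term dominates for $a\le1/(4s\beta+1)$.\qed

\subsection*{Proof of Theorem \ref{th:neuron}}
Choose disjoint blocks $B_1,\ldots,B_q$ of $m=\lfloor d/q\rfloor$ coordinates each. For independent
uniform signs $\omega_j$, define
$$
\xi_l(\bx)=m^{-1/2}\sum_{j\in B_l}\omega_jx_j,\qquad
g_\omega=\Big(q^{-1/2}\sum_{l=1}^q\xi_l\Big)_+\in\cG_1,\qquad
v_\omega=n^{-1/2}\Big(\prod_{l=1}^q\xi_l(\bX_i)\Big)_{i=1}^n .
$$
We apply Corollary \ref{cor:lower} with $V=\mR^n$ and $\rho=\sqrt n$.

For every fixed $\omega$, the variables $\xi_l(\bX)$ are independent standard Gaussians. Let
$\xi=q^{-1/2}\sum_l\xi_l$, and let $He_q$ be the monic Hermite polynomial of degree $q$. Then
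$\mE(\prod_l\xi_l\mid\xi)=q^{-q/2}He_q(\xi)$. Integrating by parts twice,
$$
\mE\Big[\xi_+\prod_l\xi_l\Big]=q^{-q/2}\,\frac{He_{q-2}(0)}{\sqrt{2\pi}}=:c_q,
$$
which is positive for $q\equiv2\pmod4$. By the law of large numbers, the inequalities
$\|g_\omega\|^2\le n$, $\|v_\omega\|^2\le2$ and $\la g_\omega,v_\omega\ra\ge c_q\sqrt n/2$ hold with a
probability that tends to one and does not depend on $\omega$. By Fubini's theorem and Markov's
inequality, condition (b) holds for a set of designs of probability tending to one.

For condition (a), note that $\mE_\omega\la\phi,v_\omega\ra^2=\phi^T\Gamma\phi/n$, where
$$
\Gamma_{ii'}=\prod_{l=1}^q\Big(\frac1m\sum_{j\in B_l}X_{ij}X_{i'j}\Big).
$$
By chi-square concentration, all diagonal entries are at most $2^q$ with probability tending to one.
Also $\mE\sum_{i\ne i'}\Gamma_{ii'}^2\le n^2m^{-q}\to0$, because $qa>2$. So the operator norm of
$\Gamma$ is at most $2^q+1$ with probability tending to one. On this event, (\ref{eq:bonami}) gives (a)
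with $\kappa=Ct^{q/2}$. Thus $\cE\ge cn/(r^2(\ln M)^{q+1})$, which is at least $C\ln M$ by the
assumption on $r$ and $M$. Corollary \ref{cor:lower} completes the proof.\qed

\end{document}
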